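\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\textbf{Whittle Estimation of Multifractal Duration Models:\\ Sharp Moment Conditions and an Unknown\\ Number of Multipliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Whittle estimator of the Markov-Switching Multifractal Duration (MSMD) model. \v{Z}ike\v{s}, Barun\'{\i}k and Shenai (2017) proved its asymptotic normality for a fixed and known number of multipliers, assuming identification, more than four moments of the log multiplier and four moments of the log innovation. We prove a central limit theorem that is uniform in the number of multipliers, which may be infinite and may be estimated with the other parameters at no asymptotic cost. For the parameters of the multiplier process, four moments of the log multiplier and two of the log innovation suffice. We show that the fourth moment is necessary, and we obtain stable limits when it fails. The limiting covariance matrix is given explicitly, together with a consistent estimator that requires no distributional assumptions.
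\end{abstract}

\section{Introduction}

The waiting times between trades or price changes are correlated over very long horizons. The Markov-Switching Multifractal Duration (MSMD) model of \v{Z}ike\v{s}, Barun\'{\i}k and Shenai (2017, henceforth ZBS) and Chen, Diebold and Schorfheide (2013) captures this feature with the device of Calvet and Fisher (2004): a product of $k$ independent multipliers whose renewal rates decrease geometrically. Exact likelihood evaluation is costly when $k$ is large or the multipliers are continuously distributed. ZBS therefore maximize the Whittle likelihood of the logarithmic durations.

Their main result, Proposition 2, states that this estimator is asymptotically normal.\footnote{We follow the numbering of arXiv:1208.3087. The moment condition on the innovation is printed there for the innovation itself. We read it as a condition on its logarithm, which is what the proof uses.} It treats $k$ as fixed and known, assumes identification, and requires $4+r$ moments of the log multiplier for some $r>0$. ZBS conjecture that $r=0$ is enough. Their limiting variance involves a trispectrum that they do not evaluate in general, and they leave consistent standard errors as an open problem.

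We first remove the restrictions on $k$. The theory for fixed $k$ presumes that every multiplier is renewed many times, yet in one of the Swiss franc fits of ZBS ($k=8$, $b=4.188$, largest renewal probability $0.999$) the slowest multiplier is renewed about three times in 10,000 observations. Our central limit theorem holds along every sequence $k_n\in\{2,3,\dots,\infty\}$. It is unchanged if the Whittle criterion is also minimized over $k$, with no penalty and no upper bound. Identification is proved instead of assumed.

Second, we determine the moments needed. The conjecture of ZBS is true, and the fourth moment of the log multiplier cannot be weakened: without it, no linear combination of the estimates is $\sqrt n$-consistent. The fourth moment of the log innovation matters only for the estimate of its own variance. For heavy-tailed multipliers we find the rate of convergence and the stable limit.

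Finally, we compute the fourth-order cumulants of the model. This gives the limiting covariance matrix explicitly, and leads to standard errors that are valid uniformly in $k$.

The argument of ZBS rests on Hosoya and Taniguchi (1982), whose conditions do not hold uniformly in $k$. As $k$ grows the spectral density approaches a function of order $1/|\omega|$, at the boundary of stationarity. Whittle estimation under long memory or nonstationarity is studied by Velasco and Robinson (2000) and Shao (2010) for linear filters of weakly dependent innovations, and by Zaffaroni (2009) for a linear signal observed in noise. Our signal is a sum of jump processes on all time scales and is not of this form. Lux (2008) and Bacry, Kozhemyak and Muzy (2013) estimate multifractal models by the method of moments, the latter also when the sample is shorter than the correlation scale. We borrow summation by parts of the normalized periodogram from Robinson (1995) and the work that followed it, and approximation by trigonometric polynomials from Hannan (1973). For linear processes it is classical that autocorrelations need fewer moments than autocovariances, and that the latter can have stable limits (Hannan, 1973; Davis and Resnick, 1986). Our results on moments are counterparts of these facts.

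Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

\section{The MSMD Model}

Durations are given by $X_t=\bar\psi\,\epsilon_t\prod_{j=0}^{k-1}M_{j,t}$. The multipliers are independent stationary chains, and the innovations $\epsilon_t$ are \emph{iid} and independent of them. At each date, multiplier $j$ is redrawn from a common distribution with probability $\gamma_j$ and otherwise keeps its value, where
\begin{equation}
\gamma_j=1-\rho_j,\qquad \rho_j=\ee^{-\lambda_j},\qquad \lambda_j=\lambda b^{-j},\qquad \lambda>0,\quad b>1 .
\end{equation}
This is the parametrization of ZBS, with the levels $j$ numbered from fastest to slowest. Taking logarithms and centering,
\begin{equation}
x_t=\log X_t=\text{const}+\sum_{j=0}^{k-1}m_{j,t}+e_t .
\end{equation}
Each $m_{j,t}$ is a discrete autoregression in the sense of Jacobs and Lewis (1978). Let $Z$ and $e$ have the laws of $m_{j,t}$ and $e_t$. We assume only that these laws do not depend on the sample size and that
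\[
\E Z=\E e=0,\qquad s:=\E Z^2\in(0,\infty),\qquad v:=\E e^2\in(0,\infty).
\]
The parameter is $\theta=(s,b,\lambda,v)'$. The binomial, log-normal and Weibull specifications are smooth reparametrizations of it.

We allow $k\in\KK=\{2,3,\dots,\infty\}$, viewed as a compact set. Since $\sum_j\gamma_j<\infty$, only finitely many multipliers are renewed in any finite period. The differences $x_t-x_{t'}$ are therefore well defined for $k=\infty$, and our statistics depend on nothing else.

\subsection{Spectral density}

The autocovariance of level $j$ at lag $h$ is $s\rho_j^{|h|}$. Hence $2\pi$ times the spectral density of $x_t$ is
\begin{equation}\label{eq:F}
F(\omega;\theta,k)=v+s\sum_{j<k}P_{\lambda_j}(\omega),\qquad
P_\lambda(\omega)=\frac{\sinh\lambda}{\cosh\lambda-\cos\omega}.
\end{equation}
For $k=\infty$ the series converges at every $\omega\ne0$, but $F$ is not integrable.

\subsection{Fourth-order cumulants}

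Suppose that $\tau:=\Var(Z^2)$ is finite. Appendix A.2 shows that, for $t_1\le t_2\le t_3\le t_4$,
\begin{equation}\label{eq:cum}
\cum(m_{j,t_1},m_{j,t_2},m_{j,t_3},m_{j,t_4})=\rho_j^{\,t_4-t_1}\big(\tau-2s^2\rho_j^{\,t_3-t_2}\big).
\end{equation}
Binomial multipliers have $\tau=0$ and log-normal multipliers have $\tau=2s^2$. In the latter case (\ref{eq:cum}) is positive whenever $t_2<t_3$. Thus the log-normal signal has Gaussian marginals but is not a Gaussian process, and its trispectrum does not vanish as ZBS state.

\section{Estimation and inference}

\subsection{Whittle estimation}

We observe $x_1,\dots,x_n$, generated with parameter $\theta_0$ and $k_n$ multipliers. Throughout, $k_n\in\KK$ is an \emph{arbitrary} sequence, so that a statement proved for all such sequences is uniform in $k$. The value $\theta_0$ is interior to a compact set $\Theta\subset(0,\infty)\times(1,\infty)\times(0,\infty)^2$. Except in definitions of functions of $\theta$, the letters $s,b,\lambda,v$ denote true values.

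With $\omega_l=2\pi l/n$, write
\[
\av{\phi}_n=\frac1n\sum_{-n/2<l\le n/2,\ l\ne0}\phi(\omega_l),\qquad
\av{\phi}=\frac1{2\pi}\int_{-\pi}^{\pi}\phi,\qquad
I(\omega)=\frac1n\Big|\sum_{t=1}^nx_t\ee^{-\ii t\omega}\Big|^2 .
\]
Let $\mathcal K_n$ be any closed subset of $\KK$ that contains $k_n$. The estimator $(\hat\theta,\hat k)$ is a measurable minimizer over $\Theta\times\mathcal K_n$ of
\begin{equation}
Q_n(\theta,k)=\big\langle \log F(\cdot;\theta,k)+I/F(\cdot;\theta,k)\big\rangle_n .
\end{equation}
The choice $\mathcal K_n=\{k_n\}$ gives the estimator of ZBS. The choice $\mathcal K_n=\KK$ uses no information about $k_n$.

\begin{proposition}
As $n\to\infty$, $\hat\theta\to\theta_0$ in probability. If $k_n=k$ is fixed and finite, then $\Prob(\hat k=k)\to1$.
\end{proposition}

To describe the limiting distribution, put
\[
g=\partial_\theta\log F,\qquad a=g/F,\qquad \bM=\av{gg'},\qquad W_L(\omega)=\Big|\sum_{t=1}^L\ee^{\ii t\omega}\Big|^2,
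\]
\[
\psi(L)=\av{aW_L},\qquad p_j=\av{aP_{\lambda_j}},\qquad q_j=-\big\langle a\,\partial_\lambda P_\lambda|_{\lambda=\lambda_j}\big\rangle .
\]
Let $L_j$ be the lifetime of a draw at level $j$, so that $\Prob(L_j=L)=\gamma_j\rho_j^{L-1}$ for $L\ge1$. Define
\begin{align}
\bV={}&2\av{aa'F^2}-2v^2\av{a}\av{a}'\nonumber\\
&+\sum_{j<k}\Big\{\tau\gamma_j\,\E\big[\psi(L_j)\psi(L_j)'\big]-2s^2\big(p_jq_j'+q_jp_j'+\coth(\lambda_j)\,p_jp_j'\big)\Big\},\label{eq:V}
\end{align}
and $\Omega(\theta,k,\tau)=\bM^{-1}\bV\bM^{-1}$. Finally, let
\[
v_n=\frac1n\sum_{t=1}^ne_t^2,\qquad \theta_n^*=(s,b,\lambda,v_n)'.
\]
The first three coordinates of $\theta_n^*$ are the true values. Our main result is the following.

\begin{proposition}
The matrix $\Omega$ is positive definite and continuous on $\Theta\times\KK\times[0,\infty)$. Suppose that $\E Z^4<\infty$ and put $\Omega_n=\Omega(\theta_0,k_n,\tau)$.
\begin{itemize}
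\item[(a)] With no further condition on $e$,
\[
\Omega_n^{-1/2}\sqrt n\,(\hat\theta-\theta_n^*)\overset{d}{\longrightarrow}\mathrm N(0,\mathrm{Id}_4).
\]
\item[(b)] If also $\E e^4<\infty$, the same holds with $\theta_0$ in place of $\theta_n^*$ and $\Omega_n+\mathrm{diag}(0,0,0,\Var(e^2))$ in place of $\Omega_n$.
\item[(c)] If $b^{k_n}\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then $\Prob(\hat k=k_n)\to1$.
\end{itemize}
\end{proposition}

For fixed and known $k$, part (b) is the statement conjectured by ZBS. The limit does not depend on $\mathcal K_n$, so estimating $k$ has no first-order cost, even when $k$ cannot be recovered. The range in (c) is nearly the largest possible. If $b^{k_n}/n\to\infty$, an additional multiplier is never renewed in the sample with probability tending to one, and no procedure based on differences of $x_t$ can detect it. The case of known $v$, which arises with exponential innovations, is covered at the end of Appendix A.5.

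\subsection{Standard errors}

The only unknown in $\Omega$ besides $(\theta,k)$ is $\tau$. To estimate it without involving the fourth moment of $e$, we use a product in which no innovation appears more than twice:
\[
Y_t=(x_{t+2}-x_t)^2(x_{t+3}-x_{t+1})^2 .
\]
Its mean is $\Lambda_0(\theta,k)+\tau\Lambda_1(\theta,k)$, where, with sums over $j<k$,
\begin{align*}
\Lambda_0&=4\Big(v+s\sum(1-\rho_j^2)\Big)^2+2s^2\Big(\sum\rho_j(1-\rho_j^2)\Big)^2+2s^2\sum\rho_j^2(1-\rho_j^4),\\
\Lambda_1&=\sum\rho_j\gamma_j(2+\gamma_j).
\end{align*}
Let $\bar Y$ be the average of $Y_1,\dots,Y_{n-3}$ and set $\hat\tau=\max\{0,(\bar Y-\Lambda_0(\hat\theta,\hat k))/\Lambda_1(\hat\theta,\hat k)\}$.

\begin{proposition}
If $\E Z^4<\infty$, then $\hat\tau\to\tau$ and $\Omega(\hat\theta,\hat k,\hat\tau)-\Omega_n\to0$ in probability.
\end{proposition}

Wald tests and confidence sets for $(s,b,\lambda)$ are therefore asymptotically valid uniformly in $k$. Inference on $v$ also requires $\Var(e^2)$, which equals $4.4v^2$ for Weibull innovations.

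\subsection{Infinite fourth moments}

The unit-mean restriction on the multipliers limits the right tail of $Z$ but not the left tail, which produces spells of very short durations. The next result describes what happens when that tail is heavy.

\begin{proposition}
(a) Let $k_n=k$ be fixed, and either finite or known. Let $\nu\in\mathbb R^4$ be nonzero. There are constants $c_n$ with $\sqrt n(\nu'\hat\theta-c_n)=O_p(1)$ if and only if $\E Z^4<\infty$ and, in addition, $\nu_4=0$ or $\E e^4<\infty$.

(b) Let $k_n\to k\in\KK$ and $\E Z^4=\infty$. Suppose that, for independent copies $Z_i$ of $Z$, the sums $u_n^{-1}\sum_{i=1}^n(Z_i^2-s)$ converge in distribution to a nondegenerate stable law with index $\alpha\in(1,2]$ and characteristic function $\ee^{\Phi}$. Then $(n/u_n)(\hat\theta-\theta_n^*)$ converges in distribution to the $\alpha$-stable vector with characteristic function
\[
\nu\longmapsto\exp\Big\{\sum_{j<k}\gamma_j\,\E\,\Phi\big(\nu'\bM^{-1}\psi(L_j)\big)\Big\},
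\]
where $\bM$ and $\psi$ are evaluated at $(\theta_0,k)$. Every nonzero linear combination of this vector is nondegenerate.
\end{proposition}

The difference between the two sources of noise has a simple explanation. A large innovation adds a constant to the periodogram, and $\hat v$ absorbs it. A large draw that lasts $L$ periods adds a multiple of $W_L$, and these shapes together move the estimator in every direction.

\section{Conclusion}

The Whittle estimator of the MSMD model supports standard inference whatever the number of multipliers, and that number need not be known. For the parameters of the multiplier process, a finite fourth moment of the log multiplier is the exact requirement. The results also apply to log squared returns in the volatility model of Calvet and Fisher (2004), which have the same structure. Our uniformity is in $k$, with $\theta_0$ and the two distributions held fixed, and our consistency is in probability. The limit theory of the specification test used by ZBS is not addressed here.

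\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bacry, E., Kozhemyak, A. and Muzy, J.-F. (2013). Log-normal continuous cascade model of asset returns: aggregation properties and estimation. \emph{Quantitative Finance} 13, 795--818.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\item Calvet, L. E. and Fisher, A. J. (2004). How to forecast long-run volatility: regime switching and the estimation of multifractal processes. \emph{Journal of Financial Econometrics} 2, 49--83.
\item Chen, F., Diebold, F. X. and Schorfheide, F. (2013). A Markov-switching multifractal inter-trade duration model, with application to US equities. \emph{Journal of Econometrics} 177, 320--342.
\item Davis, R. A. and Resnick, S. I. (1986). Limit theory for the sample covariance and correlation functions of moving averages. \emph{Annals of Statistics} 14, 533--558.
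\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Hannan, E. J. (1973). The asymptotic theory of linear time-series models. \emph{Journal of Applied Probability} 10, 130--145.
\item Hosoya, Y. and Taniguchi, M. (1982). A central limit theorem for stationary processes and the parameter estimation of linear processes. \emph{Annals of Statistics} 10, 132--153.
\item Jacobs, P. A. and Lewis, P. A. W. (1978). Discrete time series generated by mixtures. I. \emph{Journal of the Royal Statistical Society B} 40, 94--105.
\item Lux, T. (2008). The Markov-switching multifractal model of asset returns: GMM estimation and linear forecasting of volatility. \emph{Journal of Business and Economic Statistics} 26, 194--210.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Annals of Statistics} 23, 1630--1661.
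\item Shao, X. (2010). Nonstationarity-extended Whittle estimation. \emph{Econometric Theory} 26, 1060--1087.
\item Velasco, C. and Robinson, P. M. (2000). Whittle pseudo-maximum likelihood estimation for nonstationary time series. \emph{Journal of the American Statistical Association} 95, 1229--1243.
\item Zaffaroni, P. (2009). Whittle estimation of EGARCH and other exponential volatility models. \emph{Journal of Econometrics} 151, 190--200.
\item \v{Z}ike\v{s}, F., Barun\'{\i}k, J. and Shenai, N. (2017). Modeling and forecasting persistent financial durations. \emph{Econometric Reviews} 36, 1081--1110.
\end{list}}

\appendix
\section{Mathematical appendix}

Every argument below is valid along subsequences of $n$. Since $\KK$ is compact, we may assume that $k_n\to k_\infty$. Positive constants $c,C$ do not depend on $n$, $k$, $j$ or $\omega$. All functions of $\omega$ are even, and we describe them on $(0,\pi]$. Fix $\beta\in(0,1/2)$ and put
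\[
\ell(\omega)=1+\log(\pi/\omega),\qquad
\|\phi\|=\sup_{0<\omega\le\pi}\omega^\beta\big(|\phi(\omega)|+\omega|\partial_\omega\phi(\omega)|\big).
\]
We write $F_n,g_n,a_n$ for $F,g,a$ at $(\theta_0,k_n)$. We often use that $\gamma_j$ is comparable to $\lambda_j$, and $|1-\rho_j\ee^{\ii\omega}|$ to $\lambda_j+\omega$.

\subsection{Properties of the spectral density}

\begin{lemma}\label{l:F}
The following hold uniformly for $\theta$ in a compact box containing $\Theta$ and $k,\kappa\in\KK$.
\begin{itemize}
\item[(i)] $c\le(\omega+b^{-k})F\le C$, and $|\partial_\theta^{\,r}(\omega\partial_\omega)^{r'}F|\le C\ell^{\,r}F$ for $r\le2$, $r'\le1$. These derivatives are continuous in $(\omega,\theta,k)$ for $\omega>0$.
\item[(ii)] For $\kappa\ne k$, let $d=b^{-\min(k,\kappa)}$ and $z=\log F(\cdot;\theta,k)-\log F(\cdot;\theta,\kappa)$. Then $|z|\le\log(1+Cd/\omega)$ and $\omega|\partial_\omega z|\le C\min(1,d/\omega)$, so that $\|z\|\le Cd^\beta$. Moreover $|z|\ge c$ on $(0,d]$.
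\item[(iii)] The restriction of $F$ to $[1,2]$ determines $(\theta,k)$, and the components of $g$ are linearly independent on $[1,2]$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} (i) The denominator of $P_\lambda$ is $2\sinh^2(\lambda/2)+2\sin^2(\omega/2)$. Thus $P_\lambda$ is comparable to $\lambda/(\lambda^2+\omega^2)$, and applying $\lambda\partial_\lambda$ and $\omega\partial_\omega$ a bounded number of times gives a function bounded by $CP_\lambda$. Summing the two geometric series over $\lambda_j>\omega$ and $\lambda_j\le\omega$ gives the upper bound on $F$. The term with $\lambda_j$ closest to $\omega$ on the logarithmic scale gives the lower bound.

Each derivative in $b$ introduces a factor of at most $C(1+j)$. Choose $j_0\le C\ell(\omega)$ with $\lambda_{j_0}\le\omega$. For $j\le j_0$ the factor is at most $C\ell$, and for $j>j_0$ we have $P_{\lambda_j}\le Cb^{j_0-j}P_{\lambda_{j_0}}$. This proves the derivative bounds. All series converge uniformly away from $\omega=0$, which gives continuity.

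(ii) Let $F_-<F_+$ be the two spectra. Then $F_+-F_-\le C\min(d/\omega^2,1/\omega)$ and $F_-\ge c/(\omega+d)$, so $F_+/F_-\le1+Cd/\omega$. Differentiating term by term gives $\omega|\partial_\omega z|\le C(F_+-F_-)/F_+$. For $\omega\le d$, the first term of $F_+-F_-$ is at least $c/d$, while $F_-\le C/d$.

(iii) As a function of $\cos\omega$, $F$ extends meromorphically to $\mathbb C\setminus\{1\}$, with simple poles exactly at the points $\cosh\lambda_j$, $j<k$. The extension is determined by its values on an interval. The poles determine $k,\lambda,b$, a residue determines $s$, and $v$ follows. Suppose that $\nu'\partial_\theta F=0$ on $[1,2]$. The absence of double poles at $\cosh\lambda_0$ and $\cosh\lambda_1$ gives $\nu_3=0$ and $\nu_3/\lambda-\nu_2/b=0$. The absence of simple poles then gives $\nu_1=0$, and hence $\nu_4=0$. \hfill$\blacksquare$

\medskip
In particular, $\bM$ is continuous and positive definite on $\Theta\times\KK$.

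\subsection{Derivation of the cumulants in (\ref{eq:cum})}

We drop the index $j$. The renewals split the four dates into consecutive groups with independent values, and the product has mean zero if a group is a singleton. Hence
\[
\E\,m_{t_1}m_{t_2}m_{t_3}m_{t_4}=\E Z^4\rho^{t_4-t_1}+s^2\rho^{t_2-t_1}(1-\rho^{t_3-t_2})\rho^{t_4-t_3}.
\]
Subtracting $s^2\rho^{t_2-t_1+t_4-t_3}+2s^2\rho^{t_4-t_1+t_3-t_2}$ gives (\ref{eq:cum}).

Now take the dates $0,h,t,t+h'$ with $h,h'\ge0$. The factor $\rho^{t_4-t_1}$ is the probability that one draw covers all four. A draw starts at a given date and lasts $L$ periods with probability $\gamma\Prob(L_j=L)$. It covers $0$ and $h$ for $(L-h)_+$ starting dates, and then covers $t$ and $t+h'$ for $(L-h')_+$ values of $t$. Also, $t_4-t_1+t_3-t_2=|t+h'|+|t-h|$. Summing over $t$,
\begin{equation}\label{eq:sumcum}
\sum_{t\in\mathbb Z}\cum(m_0,m_h,m_t,m_{t+h'})=\tau\gamma\,\E\big[(L_j-h)_+(L_j-h')_+\big]-2s^2\rho^{h+h'}(h+h'+\coth\lambda_j).
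\end{equation}

\subsection{Weighted sums of the periodogram}

The renewals of level $j$ split $\{1,\dots,n\}$ into intervals, which we call blocks. A block equal to the whole sample does not affect $I$ at nonzero Fourier frequencies, and we discard it. Let $\cB_j$ be the remaining blocks of level $j$, and let $\cB$ be the disjoint union over $j<k_n$. Given $\cB$, the values $Z_B$ taken on the blocks are independent copies of $Z$. Treating the first and last blocks separately, for $L<n$ we have
\begin{equation}\label{eq:count}
\E\,\#\{B\in\cB_j:|B|=L\}\le(n\gamma_j^2+2\gamma_j)\rho_j^{L-1}.
\end{equation}
In particular $\E\,\#\cB\le Cn$.

For a real even weight $w$, let $A$ be the symmetric matrix with $x'Ax=n\av{wI}_n$, and put
\[
w_j=\big\langle|w|/(\lambda_j+|\omega|)^2\big\rangle_n,\qquad \psi_B=1_B'A1_B=\av{wW_{|B|}}_n .
\]
Let $\Gamma_j$ be the covariance matrix of $m_j=(m_{j,1},\dots,m_{j,n})'$. When $k_n=\infty$, the second-moment bounds below are applied to finitely many levels and extended by Fatou's lemma.

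\begin{lemma}\label{l:Q}
(i) For $B\in\cB_j$, $|\psi_B|\le C(1+\lambda_j|B|)^2w_j$. Moreover $\E\sum_{B\in\cB_j}\psi_B^2\le Cn\lambda_jw_j^2$.

(ii) If $\E Z^4<\infty$, then $\Var(m_j'Am_j)\le C\{\tr(A\Gamma_jA\Gamma_j)+n\lambda_jw_j^2\}$.

(iii) Let $\mathcal J$ be any set of levels. At nonzero Fourier frequencies, the normalized discrete Fourier transform of $\sum_{j\in\mathcal J}m_j$ has covariance matrix
\[
\mathrm{diag}\Big(s\sum_{j\in\mathcal J}P_{\lambda_j}(\omega_l)\Big)+(E_{ll'}),\qquad |E_{ll'}|\le(\varepsilon_l\varepsilon_{l'})^{1/2},\qquad \varepsilon_l=CF_n(\omega_l)\frac{\log(2|l|)}{|l|}.
\]
In particular, $\E I(\omega_l)\le CF_n(\omega_l)$.
\end{lemma}

\noindent\emph{Proof.} (i) We have $W_L\le\min(L^2,\pi^2/\omega^2)\le C(1+\lambda_jL)^2/(\lambda_j+\omega)^2$. The second claim follows from (\ref{eq:count}), since $\rho_j^{L-1}(1+\lambda_jL)^4$ is bounded and has sum at most $C/\lambda_j$.

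(ii) Write
\[
m_j'Am_j=\sum_B(Z_B^2-s)\psi_B+\Big\{s\sum_B\psi_B+\sum_{B\ne B'}Z_BZ_{B'}1_B'A1_{B'}\Big\}.
\]
Conditioning on the blocks shows that the two parts are uncorrelated, that the first has variance $\tau\E\sum_B\psi_B^2$, and that the variance of the second depends on the law of $Z$ only through $s$. By (i) and scaling, it is enough to treat $Z=\pm1$.

In that case $m_{j,t}=m_{j,t-1}\sigma_t$, where the $\sigma_t$ are independent signs with mean $\rho_j$. Put $\eta_1=m_{j,1}$ and $\eta_t=m_{j,t-1}(\sigma_t-\rho_j)$ for $t\ge2$. These are martingale differences with nonrandom conditional variances. Their squares are independent, with $\Var(\eta_t^2)\le C\lambda_j$. We have $m_j=T\eta$ with $T_{tt'}=\rho_j^{t-t'}1_{\{t\ge t'\}}$. Let $\tilde A=T'AT$. The off-diagonal part of $\eta'\tilde A\eta$ has variance
\[
4\sum_{t<t'}\tilde A_{tt'}^2\,\E\eta_t^2\,\E\eta_{t'}^2\le2\tr(A\Gamma_jA\Gamma_j).
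\]
The normalized Fourier transform of each column of $T$ is bounded by $2n^{-1/2}|1-\rho_j\ee^{\ii\omega}|^{-1}$. Hence $|\tilde A_{tt}|\le Cw_j$, and the diagonal part has variance at most $Cn\lambda_jw_j^2$.

(iii) With $\rho=\rho_j$,
\[
\rho^{|t-t'|}=\sum_{r\in\mathbb Z}\rho^{|t-t'+rn|}-\frac{\rho^{n+t-t'}+\rho^{n-t+t'}}{1-\rho^n}.
\]
The first term is a circulant matrix with eigenvalues $P_{\lambda_j}(\omega_l)$. The second is formed from outer products of the vectors $(\rho^{t-1})_t$ and $(\rho^{n-t})_t$. Their normalized transforms have modulus $n^{-1/2}(1-\rho^n)/|1-\rho\ee^{\ii\omega_l}|$. By the Cauchy--Schwarz inequality in $j$, the claim holds with $\varepsilon_l$ replaced by
\[
C\sum_{j<k_n}\frac{\min(1,n\lambda_j)}{n(\lambda_j+\omega)^2},\qquad\omega=|\omega_l| .
\]
Levels with $\lambda_j\ge\omega$ contribute at most $CF_n/(n\omega)$. Levels with $\lambda_j<\omega$ exist only when $F_n\ge c/\omega$, and they contribute at most $C\log(2+n\omega)/(n\omega^2)$. \hfill$\blacksquare$

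\medskip
To treat light and heavy tails together, let $G(u)=\E\min(1,Z^4/u^2)$. Call a pair of sequences $(u_n,s_n)$ \emph{admissible} if, with $r_n=u_n/n$,
\[
u_n\ge c\sqrt n,\qquad r_n\to0,\qquad \lim_{K\to\infty}\limsup_n nG(Ku_n)=0,\qquad s_n=\E\min(Z^2,u_n)+O(r_n).
\]
Then $s_n\to s$. Also $nG(u_n)=O(1)$, because $G(u)\le K^2G(Ku)$ for $K\ge1$. If $\E Z^4<\infty$, the pair $(\sqrt n,s)$ is admissible.

Given an admissible pair, put $\theta^*=(s_n,b,\lambda,v_n)'$ and $F^*=F(\cdot;\theta^*,k_n)$. Expanding the square in $I$ gives, at nonzero Fourier frequencies,
\begin{equation}\label{eq:dec}
I-F^*=R+s_nH+D,
\end{equation}
where
\[
H=\frac1n\sum_{B\in\cB}W_{|B|}-\sum_{j<k_n}P_{\lambda_j},\qquad D=\frac1n\sum_{B\in\cB}(Z_B^2-s_n)W_{|B|},
\]
and $R$ collects the products of two distinct variables among the $Z_B$ and $e_t$. The squares $e_t^2$ cancel exactly. For a function $U$ on the Fourier frequencies, define
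\[
[U]=\sup_{\|\phi\|\le1}|\av{\phi U/F_n}_n| .
\]

\begin{lemma}\label{l:sup}
For an admissible pair, $[R]+[H]=O_p(n^{-1/2})$ and $[D]=O_p(r_n)$. Hence $\xi_n:=[I-F^*]=O_p(r_n)$. Moreover, for each $\eta>0$ there are events $\mathcal E_n$, of probability at least $1-\eta$ for large $n$, such that for all weights $\psi_B$ depending only on $\cB$,
\begin{equation}\label{eq:trunc}
\E\Big[1_{\mathcal E_n}\Big|\sum_B(Z_B^2-s_n)\psi_B\Big|\Big]\le C_\eta\frac{u_n}{\sqrt n}\Big(\E\sum_B\psi_B^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal E_n=\{Z_B^2\le Ku_n\text{ for all }B\in\cB\}$. Its complement has probability at most $CnG(Ku_n)$, which is below $\eta$ for a large fixed $K$. On $\mathcal E_n$ we may replace $Z_B^2$ by $\min(Z_B^2,Ku_n)$. This variable has second moment at most $C_Ku_n^2/n$, and its mean differs from $s_n$ by at most $C_Ku_n/n$. The centered sum is bounded through its conditional variance. The shift in the mean is bounded using $\E\sum|\psi_B|\le(Cn)^{1/2}(\E\sum\psi_B^2)^{1/2}$. This proves (\ref{eq:trunc}).

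Now take $1\le N\le n/2$ and $w(\omega_l)=1_{\{|l|\le N\}}/F_n(\omega_l)$, and write $S_N(U)=n\av{wU}_n$. Lemma \ref{l:F}(i) gives $1/F_n\le C(\lambda_j+\omega)$ for every $j<k_n$. Therefore $w_j\le C\log(1+\omega_N/\lambda_j)$ and
\begin{equation}\label{eq:wj}
n\sum_j\lambda_jw_j^2\le Cn\omega_N\le CN .
\end{equation}
By (\ref{eq:trunc}) and Lemma \ref{l:Q}(i),
\begin{equation}\label{eq:SD}
\E\big[1_{\mathcal E_n}|S_N(D)|\big]\le C_\eta u_n(N/n)^{1/2}.
\end{equation}

Given $\cB$, the sum $S_N(R)$ has mean zero and $S_N(H)$ is constant. Thus
\[
\E S_N(R)^2+s^2\E S_N(H)^2=\E S_N(R+sH)^2,
\]
and this quantity depends on the laws of $Z$ and $e$ only through $s$ and $v$. We evaluate it for $Z=\pm\sqrt s$ and $e=\pm\sqrt v$, where $R+sH=I-F_n$. Treat the noise as one more level, with $\Var(e'Ae)\le2v^2\tr A^2$. The forms $m_j'Am_j$ and $m_j'Am_{j'}$, $j<j'$, are mutually uncorrelated, and the latter have variance $\tr(A\Gamma_jA\Gamma_{j'})\ge0$. Let $\Gamma$ be the covariance matrix of $x$. Lemma \ref{l:Q}(ii) and (\ref{eq:wj}) bound the variance of $x'Ax$ by $C\{\tr(A\Gamma A\Gamma)+N\}$.

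Since $\sum_l|w(\omega_l)|\varepsilon_l\le C\log^2(2N)$, Lemma \ref{l:Q}(iii) gives
\[
\tr(A\Gamma A\Gamma)\le C\{N+\log^4(2N)\},\qquad |\E S_N(I-F_n)|\le C\log^2(2N).
\]
Hence, for all laws of $Z$ and $e$,
\begin{equation}\label{eq:SR}
\E S_N(R)^2+\E S_N(H)^2\le CN .
\end{equation}

If $\|\phi\|\le1$, then $|\phi(\omega_{N+1})-\phi(\omega_N)|\le\omega_N^{-\beta}/N$. Summation by parts gives
\[
n[U]\le C|S_{\lfloor n/2\rfloor}(U)|+\sum_{N<\lfloor n/2\rfloor}N^{-1}\omega_N^{-\beta}|S_N(U)| .
\]
Insert (\ref{eq:SD}) and (\ref{eq:SR}), and note that $\sum_{N\le n}N^{-1}(N/n)^{1/2-\beta}\le C$. \hfill$\blacksquare$

\subsection{Proof of Proposition 1}

We prove a stronger statement, which is also the basis of the remaining proofs. From now on $\bM$, $a$ and $\psi$ are evaluated at $(\theta_0,k_\infty)$. Put
\[
\Delta=|\hat\theta-\theta^*|,\qquad d=b^{-\min(\hat k,k_n)}1_{\{\hat k\ne k_n\}} .
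\]

\begin{lemma}\label{l:exp}
For an admissible pair, $(\hat\theta,\hat k)\to(\theta_0,k_\infty)$ in probability and $d=O_p(r_n^{1/(1-\beta)})$. If, in addition, $\Prob(\hat k\ne k_n)\to0$ or $r_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then
\begin{equation}\label{eq:exp}
\hat\theta-\theta^*=\bM^{-1}\av{a_n(I-F^*)}_n+o_p(r_n).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Since $\theta^*\to\theta_0$ in probability, we may assume that $\theta^*\in\Theta$. Write $y=\log\{F^*/F(\cdot;\hat\theta,\hat k)\}=y_1+z$, where
\[
y_1=\log\frac{F(\cdot;\theta^*,\hat k)}{F(\cdot;\hat\theta,\hat k)},\qquad z=\log\frac{F(\cdot;\theta^*,k_n)}{F(\cdot;\theta^*,\hat k)} .
\]
By Lemma \ref{l:F}, $|y_1|+\omega|\partial_\omega y_1|\le C\Delta\ell$ and $\|y\|\le C(\Delta+d^\beta)$.

(a) \emph{Basic inequality.} The weight $\ee^y$ can be very large at low frequencies, so we truncate it, using $I\ge0$. Let $\Upsilon(y)=\ee^y-1$ for $y\le1$ and $\Upsilon(y)=\ee y-1$ for $y>1$. This function is $C^1$ with bounded derivative, and it satisfies $\Upsilon(y)\le\ee^y-1$ and $\Upsilon(y)-y\ge c\min(y^2,|y|)$. We have
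\begin{align*}
0\ge Q_n(\hat\theta,\hat k)-Q_n(\theta^*,k_n)&=\av{-y+(\ee^y-1)I/F^*}_n\\
&\ge\av{\Upsilon(y)-y}_n+\av{\Upsilon(y)(I-F^*)/F^*}_n .
\end{align*}
Lemma \ref{l:F}(i) gives $\|\Upsilon(y)F_n/F^*\|\le C\|y\|$. Therefore
\begin{equation}\label{eq:basic}
\mathcal D_n:=\av{\min(y^2,|y|)}_n\le C\xi_n(\Delta+d^\beta).
\end{equation}

(b) \emph{Consistency.} By Lemma \ref{l:sup}, $\mathcal D_n\to0$ in probability. Keep only the frequencies in $[1,2]$. There the Riemann sums converge uniformly in the parameters. The limit is a continuous function on the compact set $\Theta\times\KK$ that vanishes only at $(\theta_0,k_\infty)$, by Lemma \ref{l:F}(iii). Hence $(\hat\theta,\hat k)\to(\theta_0,k_\infty)$, and both $\Delta$ and $d$ tend to zero in probability. The inequalities below hold with probability tending to one.

(c) \emph{The error in $k$.} On $[1,2]$ we have $y=-g_n'(\hat\theta-\theta^*)+o_p(\Delta)+O(d)$ uniformly. Linear independence gives
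\[
\Delta^2\le C(\mathcal D_n+d^2).
\]
Suppose that $d>0$. On $[d/2,d]$ we have $|z|\ge c$ and $|y_1|\le C\Delta\ell(d/2)$. If the latter bound is at most $c/2$, counting the Fourier frequencies in this interval gives $d\le C(\mathcal D_n+1/n)$. Otherwise $\ell(d/2)\ge c'/\Delta$ for some $c'>0$, and so $d\le C\Delta^2$. In all cases, after absorbing $d^2$ and using (\ref{eq:basic}),
\[
\Delta^2+d\le C\{\xi_n\Delta+\xi_nd^\beta+1/n\}.
\]
Young's inequality gives $d\le C\{\xi_n^2+\xi_n^{1/(1-\beta)}+1/n\}=O_p(r_n^{1/(1-\beta)})$.

(d) \emph{Expansion.} Let $\hat g=g(\cdot;\hat\theta,\hat k)$. The first-order condition in $\theta$ is $\av{\hat g(\ee^yI/F^*-1)}_n=0$, that is,
\begin{equation}\label{eq:foc}
\av{\hat g(\ee^{y_1}-1)}_n+\av{\hat g\ee^{y_1}(I-F^*)/F^*}_n+\av{\hat g\ee^{y_1}(\ee^z-1)I/F^*}_n=0 .
\end{equation}
Since $|\hat g|\le C\ell$ and $\ee^{y_1}-1=-\hat g'(\hat\theta-\theta^*)+O(\Delta^2\ell^2\ee^{C\Delta\ell})$, the first term equals $-\bM(\hat\theta-\theta^*)+o_p(\Delta)$.

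Next, $\|\hat g\ee^{y_1}F_n/F^*-g_n\|\to0$ in probability. Away from the origin this follows from continuity. Near the origin the weighted function and its weighted derivative are bounded by $C\omega^\beta\ell^2\ee^{C\Delta\ell}$, which is uniformly small. By Lemma \ref{l:sup}, the second term equals $\av{a_n(I-F^*)}_n+o_p(r_n)$, and it is $O_p(r_n)$.

The third term vanishes if $\hat k=k_n$. In general $|\ee^z-1|\le Cd/\omega$, and at the Fourier frequencies $\ee^{y_1}\le Cn^{C\Delta}$. By Lemma \ref{l:Q}(iii), $\av{I/(|\omega|F^*)}_n=O_p(\log n)$. The third term is thus at most $d\,n^{C\Delta}O_p(\log^2n)$. If $r_n=O(n^{-\varepsilon})$, this is $o_p(r_n)$ by (c), because $\Delta\to0$.

Equation (\ref{eq:foc}) now gives first $\Delta=O_p(r_n)$ and then (\ref{eq:exp}). \hfill$\blacksquare$

\medskip
To deduce Proposition 1, note that $uG(u)=\E\min(u,Z^4/u)\to0$ as $u\to\infty$, by dominated convergence with bound $Z^2$. Hence $nG(\varepsilon n)\to0$ for every $\varepsilon>0$, and there is a sequence with $\sqrt n\le u_n=o(n)$ and $nG(u_n)\to0$. Together with $s_n=\E\min(Z^2,u_n)$ it forms an admissible pair, and Lemma \ref{l:exp} applies. \hfill$\blacksquare$

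\subsection{Proof of Proposition 2}

Use the admissible pair $(\sqrt n,s)$, so that $\theta^*=\theta_n^*$. For part (c), choose $\beta$ with $1/\{2(1-\beta)\}>1-\varepsilon$. Lemma \ref{l:exp} gives $d=o_p(n^{-1+\varepsilon})$, whereas $\hat k\ne k_n$ implies $d\ge b^{-k_n}\ge n^{-1+\varepsilon}$.

For the remaining claims, put $T_n(w)=\sqrt n\av{w(I-F^*)}_n$. By (\ref{eq:exp}), we need the limit of $T_n(a_n)$. Let $\bV_k(w)$ denote (\ref{eq:V}) with a general weight $w$ in place of $a$.

(a) \emph{Continuity of the variance.} Suppose that $|w|F\le\eta\omega^{-\beta}$. Then
\[
\bar w_j:=\big\langle|w|/(\lambda_j+|\omega|)^2\big\rangle\le C\eta\int_0^\pi\frac{\omega^{-\beta}}{\lambda_j+\omega}\,d\omega\le C\eta\lambda_j^{-\beta}.
\]
For this weight, $|\psi(L)|\le C(1+\lambda_jL)^2\bar w_j$, $|p_j|\le C\lambda_j\bar w_j$ and $|q_j|\le C\bar w_j$. The $j$-th term of (\ref{eq:V}) is thus at most $C\eta^2\lambda_j^{1-2\beta}$. So $\bV_k$ is a bounded quadratic form for the norm $\sup\omega^\beta|w|F$. Since $|a|F\le C\ell$, dominated convergence also shows that $\Omega$ is continuous.

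(b) \emph{Polynomial weights.} For each $\eta>0$ there is a vector cosine polynomial $w=\sum_h\hat w_h\ee^{\ii h\omega}$ with $w(0)=0$ and
\begin{equation}\label{eq:approx}
\limsup_n\|(a_n-w)F_n\|\le\eta .
\end{equation}
To construct it, take a smooth $\chi$ equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\pi]$, with $|\chi|+\omega|\partial_\omega\chi|\le C$. Then $\|(1-\chi)a_nF_n\|\le C\varepsilon^\beta\ell(\varepsilon)$ and $\|\chi(a_n-a)F_n\|\to0$. Approximate the smooth even function $\chi a/(1-\cos\omega)$ in $C^1$ by a cosine polynomial, and multiply this polynomial by $1-\cos\omega$. This gives (\ref{eq:approx}), because $(1-\cos\omega)F_n$ and its derivative are uniformly bounded. By Lemma \ref{l:sup}, for large $n$ we have $|T_n(a_n)-T_n(w)|\le C\eta\sqrt n\,\xi_n$, where $\sqrt n\,\xi_n=O_p(1)$ does not depend on $\eta$.

(c) \emph{Removing the slow levels.} If $k_\infty<\infty$, take $\kappa=k_\infty$ and skip this step. Otherwise fix a finite $\kappa$, and let $T_n^\kappa(w)$ be computed from the noise and the levels $j<\kappa$ only. We argue coordinatewise. The difference $\sqrt n\{T_n(w)-T_n^\kappa(w)\}$ contains no term quadratic in the noise. By Lemma \ref{l:Q}(ii) and the orthogonality used before (\ref{eq:SR}), its variance is at most
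\[
C\Big\{\tr(A\Gamma_{\ge\kappa}A\Gamma)+n\sum_{j\ge\kappa}\lambda_jw_j^2\Big\},\qquad\Gamma_{\ge\kappa}=\sum_{\kappa\le j<k_n}\Gamma_j .
\]
Since $|w|\le C\omega^2$, we have $w_j\le C$, $|w|F_n\le C$ and $|w|\sum_{j\ge\kappa}P_{\lambda_j}\le Cb^{-\kappa}$. By Lemma \ref{l:Q}(iii) and the Cauchy--Schwarz inequality, the trace is at most $C(\sqrt n\,b^{-\kappa}+\log^2n)(\sqrt n+\log^2n)$, and the mean of the difference is $O(\log^2n)$. Therefore
\[
\limsup_n\E|T_n(w)-T_n^\kappa(w)|^2\le Cb^{-\kappa}.
\]

(d) \emph{Finitely many levels.} Let $\tilde x_t=\sum_{j<\kappa}m_{j,t}+e_t$. Since $w(0)=0$, the weighted periodogram is a finite linear combination of circular autocovariances of $\tilde x$. Removing the finitely many wrapped-around products, and replacing a Riemann sum by its integral, gives
\[
T_n^\kappa(w)=n^{-1/2}\sum_{t=1}^n(U_t-\E U_t)+o_p(1),\qquad U_t=\sum_h\hat w_h\tilde x_t\tilde x_{t+|h|}-\hat w_0e_t^2 .
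\]
The variable $U_t$ contains no squared innovation, so it has finite variance. The chain $(m_{0,t},\dots,m_{\kappa-1,t},e_t)$ restarts from its stationary law with probability $\prod_{j<\kappa}\gamma_j$ at each date. Hence $U_t$ is $\varphi$-mixing at a geometric rate. A stationary $\varphi$-mixing sequence with finite variance and $\sum_h\varphi_h^{1/2}<\infty$ obeys the central limit theorem, with variance equal to the sum of its autocovariances (Billingsley, 1968, Theorem 20.1).

The autocovariances of $U_t$ involve the law of $e$ only through $v$. We may thus compute them for $e=\pm\sqrt v$, whose fourth cumulant is $-2v^2$. Expand each covariance into products of autocovariances and a fourth cumulant. The products sum to $2\av{ww'F^2}$, with $F=F(\cdot;\theta_0,\kappa)$. The noise cumulant contributes $-2v^2\av w\av w'$. For level $j$, multiply (\ref{eq:sumcum}), taken at lags $|h|$ and $|h'|$, by $\hat w_h\hat w_{h'}'$ and sum, using
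\[
\sum_h\hat w_h(L-|h|)_+=\av{wW_L},\qquad\sum_h\hat w_h\rho_j^{|h|}=\av{wP_{\lambda_j}},
\]
and the derivative of the second identity in $\lambda_j$. The result is the $j$-th term of (\ref{eq:V}). Hence $T_n^\kappa(w)\to\mathrm N(0,\bV_\kappa(w))$ in distribution.

(e) \emph{Conclusion.} Let $\kappa\to k_\infty$ and then $\eta\to0$. By the preceding steps and the standard approximation theorem (Billingsley, 1968, Theorem 4.2), $T_n(a_n)\to\mathrm N(0,\bV_{k_\infty}(a))$ in distribution.

The part of $U_t$ that is bilinear in signal and noise is uncorrelated with the rest at all lags, and its long-run variance is $4v\av{ww'(F-v)}$. Passing to the limit gives $\bV\ge4v\av{aa'(F-v)}$, which is positive definite by Lemma \ref{l:F}(iii). This argument applies at every parameter value, and every $\tau\ge0$ is attained by some law of $Z$. Thus $\Omega$ is positive definite, and part (a) of the proposition follows.

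If $\E e^4<\infty$, append $e_t^2-v$ to $U_t$ in step (d). It is uncorrelated with $U_{t'}$ for all $t'$. So $\sqrt n(v_n-v)$ and $T_n(a_n)$ are jointly asymptotically normal and independent, which proves part (b). \hfill$\blacksquare$

\medskip
Suppose now that $v$ is held at its true value and that both fourth moments are finite. Then $I-F_n=(I-F^*)+(v_n-v)$, so $[I-F_n]=O_p(n^{-1/2})$. The proof of Lemma \ref{l:exp} applies to the first three coordinates with $\theta^*=\theta_0$. By step (e), their limiting covariance matrix is $\bM_1^{-1}\bV_1\bM_1^{-1}$, where $\bM_1$ and $\bV_1$ are the leading $3\times3$ blocks of $\bM$ and $\bV+\Var(e^2)\av a\av a'$.

\subsection{Proof of Proposition 3}

Put $\zeta_1=x_2-x_0$ and $\zeta_2=x_3-x_1$. Both have variance $2v+2s\sum(1-\rho_j^2)$, and their covariance is $s\sum\rho_j(1-\rho_j^2)$. Their noise parts are independent and contribute nothing to $\cum(\zeta_1,\zeta_1,\zeta_2,\zeta_2)$. By multilinearity and (\ref{eq:cum}), level $j$ contributes
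\[
\tau(3\rho_j-4\rho_j^2+\rho_j^3)+2s^2(\rho_j^2-\rho_j^6).
\]
Hence $\E Y_t=\Lambda_0+\tau\Lambda_1$. The functions $\Lambda_0$ and $\Lambda_1>0$ are continuous on $\Theta\times\KK$.

Construct the models for all $k$ from the same chains and noise. For $k=k_\infty$, the sequence $Y_t$ is integrable, and it is ergodic as a function of an \emph{iid} sequence. The increments of the levels are independent and centered, with second and fourth moments $O(\lambda_j)$. Thus the signal increments converge in $L^4$ as $k\to k_\infty$. Now $Y_t$ is a sum of monomials of degree at most four in these increments, each multiplied by an independent integrable function of the noise. It follows that $Y_t$ converges in $L^1$ as $k\to k_\infty$, uniformly in $t$ by stationarity. The ergodic theorem gives $\bar Y\to(\Lambda_0+\tau\Lambda_1)(\theta_0,k_\infty)$ in probability. Lemma \ref{l:exp} and the continuity of $\Omega$ complete the proof. \hfill$\blacksquare$

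\subsection{Proof of Proposition 4}

Suppose that (\ref{eq:exp}) holds and that $u_n/\sqrt n\to\infty$. By Lemma \ref{l:sup}, the terms $R$ and $H$ in (\ref{eq:dec}) are then negligible, and
\begin{equation}\label{eq:heavy}
\nu'(\hat\theta-\theta^*)=\frac1n\sum_{B\in\cB}(Z_B^2-s_n)\psi_{n,\nu}(|B|)+o_p(r_n),\qquad\psi_{n,\nu}(L)=\nu'\bM^{-1}\av{a_nW_L}_n .
\end{equation}
For each $L$, $\psi_{n,\nu}(L)\to\psi_\nu(L):=\nu'\bM^{-1}\psi(L)$. If $\nu\ne0$, then $\psi_\nu(L_*)\ne0$ for some $L_*$. Indeed, $W_0=0$, $W_1=1$ and $W_{L+1}-2W_L+W_{L-1}=2\cos L\omega$. So if $\psi_\nu$ vanished identically, all Fourier coefficients of $\nu'\bM^{-1}a$ would vanish, contrary to Lemma \ref{l:F}(iii). Finally, by the ergodic theorem, the number $N_{j,L}$ of blocks of level $j$ and length $L$ satisfies
\begin{equation}\label{eq:NjL}
N_{j,L}/n\to\gamma_j\Prob(L_j=L)\quad\text{in probability.}
\end{equation}

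(a) \emph{Necessity.} Sufficiency is contained in Proposition 2. For necessity we use Esseen's concentration inequality (Petrov, 1975, Chapter III): for \emph{iid} variables $V_i$ and an absolute constant $C_0$,
\begin{equation}\label{eq:esseen}
\sup_x\Prob\Big(x\le\sum_{i=1}^NV_i\le x+u\Big)\le C_0\Big(N\,\E\min\{1,(V_1-V_2)^2/u^2\}\Big)^{-1/2}.
\end{equation}

Suppose first that $\E Z^4<\infty$, $\E e^4=\infty$ and $\nu_4\ne0$. By Proposition 2(a), $\nu'\hat\theta$ equals a constant plus $\nu_4v_n+O_p(n^{-1/2})$. Apply (\ref{eq:esseen}) with $V_i=e_i^2$, $N=n$ and $u=t\sqrt n$. For every $t$ the right side tends to zero, so no centering gives tightness.

Suppose next that $\E Z^4=\infty$, so that $u^2G(u)\to\infty$. The function $uG(u)$ is positive and continuous and tends to zero. Hence there are arbitrarily large $u$ at which it attains its maximum over $[u,\infty)$. For such $u$ we have $G(Ku)\le G(u)/K$ for all $K\ge1$. Fix $T>0$, and take $n=\lceil T/G(u)\rceil$ and $u_n=u$ along a sequence of these values. Then
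\[
nG(u_n)\to T,\qquad u_n/n\to0,\qquad u_n/\sqrt n\to\infty,
\]
and $(u_n,\E\min(Z^2,u_n))$ is admissible along this subsequence. Since $k$ is finite or known, $\Prob(\hat k\ne k)\to0$, and (\ref{eq:heavy}) holds.

Condition on $\cB$, on the noise, and on all block values except those of the $N_{0,L_*}$ blocks of level $0$ and length $L_*$. Fix $t$ and any constants $c_n$. Since $n^{-1/2}=o(r_n)$, outside an event of vanishing probability the inequality $\sqrt n|\nu'\hat\theta-c_n|\le t$ confines the sum of the remaining $Z_B^2$ to an interval of length $u_n$. This interval is determined by the conditioning.

Let $\mu$ be a median of $Z^2$. Restricting to $Z_2^2\le\mu$ and $Z_1^2\ge2\mu$ shows that, for large $u$,
\[
\E\min\{1,(Z_1^2-Z_2^2)^2/u^2\}\ge\tfrac18\big\{G(u)-4\mu^2/u^2\big\}\ge G(u)/16 .
\]
By (\ref{eq:NjL}) and (\ref{eq:esseen}), along the subsequence,
\[
\limsup\Prob\big(\sqrt n|\nu'\hat\theta-c_n|\le t\big)\le CT^{-1/2},
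\]
where $C$ depends on neither $t$ nor $T$. Choosing $T$ with $CT^{-1/2}\le1/2$ rules out tightness.

(b) \emph{Stable limits.} We use the characterization of domains of attraction and the accompanying moment estimates (Feller, 1971, Sections VIII.9 and XVII.5). The function $\mu_2(u)=\E[Z^41_{\{Z^2\le u\}}]$ varies regularly with index $2-\alpha$, and $n\mu_2(u_n)/u_n^2$ has a finite positive limit. Both $u^2\Prob(Z^2>u)$ and $u\E[Z^21_{\{Z^2>u\}}]$ are $O(\mu_2(u))$. It follows that $u_n=n^{1/\alpha+o(1)}$, that $u_n/\sqrt n\to\infty$, that $\limsup nG(Ku_n)\le CK^{-\alpha}$, and that $s-\E\min(Z^2,u_n)=O(r_n)$. So $(u_n,s)$ is admissible, $r_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$, and (\ref{eq:heavy}) holds with $\theta^*=\theta_n^*$.

Fix a finite $\kappa$ and consider the blocks with level $j<\kappa$ and length $L\le\kappa$. Given $\cB$, they form finitely many independent sums of \emph{iid} variables. By (\ref{eq:NjL}), their contribution to $r_n^{-1}\nu'(\hat\theta-\theta_n^*)$ converges in distribution, with limiting characteristic function
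\[
t\longmapsto\exp\Big\{\sum_{j<\min(\kappa,k)}\gamma_j\sum_{L\le\kappa}\Prob(L_j=L)\,\Phi\big(t\psi_\nu(L)\big)\Big\}.
\]

For the weight $\nu'\bM^{-1}a_n$ we have $w_j\le C\lambda_j^{-\beta}$, as in step (a) of Appendix A.5. By Lemma \ref{l:Q}(i), level $j$ contributes at most $C\lambda_j^{1-2\beta}$ to $n^{-1}\E\sum_B\psi_{n,\nu}(|B|)^2$. By (\ref{eq:count}), the part of this contribution due to lengths $L>\kappa$ tends to zero as $\kappa\to\infty$, uniformly in $n$. Inequality (\ref{eq:trunc}) therefore shows that the omitted blocks are negligible in probability as first $n\to\infty$ and then $\kappa\to\infty$.

The limit law of the centered sums has mean zero, so $|\Phi(t)|\le C|t|^\alpha$. The series in the proposition is thus dominated by $C\sum_j\lambda_j^{1-\alpha\beta}<\infty$. Letting $\kappa\to\infty$ and using the Cram\'er--Wold device gives the stated limit. It is nondegenerate in every direction $\nu\ne0$, because $\mathrm{Re}\,\Phi(t)<0$ for $t\ne0$ and $\psi_\nu(L_*)\ne0$. \hfill$\blacksquare$

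\end{document}
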